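\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\eps{\varepsilon}
\def\ii{\mathrm i}
\def\bk{\mathbf k}
\def\bl{\mathbf l}
\def\bm{\mathbf m}
\def\be{\mathbf e}

\begin{document}

\title{Arbitrarily High-Dimensional Chaos from Heterogeneous Currents in Mean-Field Models of Adapting Integrate and Fire Neurons\\ with Fast Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field system MFIII of Nicola and Campbell for an all-to-all excitatory network of integrate and fire neurons with spike-triggered adaptation. The neurons differ only in their applied currents, which take finitely many values. Tonic firing states of this system have at most two unstable directions. We prove that no such bound holds once some of the neurons burst. Fix the neuron model and the strengths of coupling and adaptation, and take any smooth flow on a closed manifold. If the ratio $\tau_s/\tau_w$ of the synaptic to the adaptation time constant is small enough, depending on the flow and the accuracy required, then some distribution of currents makes the burst-to-burst map approximate a torus extension of that flow on an attracting invariant manifold. All the currents can be taken arbitrarily close to rheobase. In particular, MFIII has robust chaos with any prescribed number of positive Lyapunov exponents. No closure with a fixed number of variables reproduces it for all distributions and time constants, even after transients have decayed. The spiking network follows these solutions on finite time intervals when both time constants are long compared with the membrane time scale. The distributions are specially constructed, and the resulting oscillations have small amplitude.
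\end{abstract}

\section{Introduction}

A large network of spiking neurons becomes accessible to bifurcation theory only after it has been replaced by a few equations for its collective variables. For identical adapting neurons, two equations already describe the transition from tonic firing to bursting \cite{NC16}. Real neurons are not identical, and so it is important to know how many equations a heterogeneous network requires.

Nicola and Campbell \cite{NC13} derived three mean-field systems for heterogeneous networks of two-dimensional integrate and fire neurons. Two of them, MFI and MFII, are planar. The third, MFIII, retains one adaptation variable for each value of the heterogeneous parameter. It is harder to analyze, but near rheobase it was the only one to remain accurate as the heterogeneity grew, and the only one to capture a period doubling seen in the network. Nicola and Campbell suggested that it might also capture chaotic behavior, and left this open. Their results raise a second question: can some larger, but fixed, set of moments do everything that MFIII does?

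Later work has produced several low-dimensional systems, mostly from the Lorentzian ansatz of Montbri\'o et al.\ \cite{MPR}. Gast et al.\ \cite{GSK} and Ferrara et al.\ \cite{Ferrara} use a single adaptation variable for a whole population. Chen and Campbell \cite{CC} combine the ansatz with a moment closure and obtain four equations for the Izhikevich network. Pietras et al.\ \cite{PCM} modify the adaptation law so that three equations are exact, and find a period doubling cascade numerically. Collective chaos has also been found numerically with two populations \cite{OPT} and with delayed inhibition \cite{PM}. We know of no published proof of chaos in MFIII, and of no published lower bound on the dimension of its attractors.

Here we answer both questions for fast synapses. We fix a neuron model with spike-triggered adaptation and square-root onset of firing, and choose only the distribution of the applied current and a small ratio $\tau_s/\tau_w$. We show that this is enough to produce any smooth flow on a closed manifold, up to a small $C^1$ error and some additional phase variables, as a slow modulation of the bursting rhythm (Theorem~\ref{main}). Robust chaos with arbitrarily many positive Lyapunov exponents follows, as does a positive lower bound on the error of every closure of a given dimension.

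Results of this kind go back to the realization method of Pol\'a\v cik \cite{Pol}. Fiedler and Pol\'a\v cik \cite{FP} used a scalar feedback term to place many eigenvalues on the imaginary axis, an idea that we borrow. Vakulenko \cite{Vak} showed that Hopfield networks generate all structurally stable dynamics. In those works one is free to design a nonlinearity or a connection matrix with entries of both signs. In MFIII the nonlinearity is fixed, all neurons receive the same excitatory signal, and the weights are proportions of neurons, hence positive. These restrictions rule out the usual construction near an equilibrium (Proposition~\ref{tonic}). We get around them by showing that, during a sawtooth oscillation, adaptation acts as \emph{positive} feedback on the amplitude in some bursting neurons and as \emph{negative} feedback in tonically firing neurons. The two types can be given the same relaxation rates.

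The article is arranged as follows. Sections 2.1--2.3 introduce the network, the mean-field system and the perturbation theory we use. In section 2.4 we derive three successive reductions of MFIII. Section 3 contains the main theorem and its consequences, and section 4 discusses their scope. Longer computations are in the appendices.

\section{Materials and Methods}

\subsection{The Integrate and Fire Network}

The network consists of $\mathcal N$ neurons, which between spikes satisfy
\begin{equation}\label{net}
\dot v_j=F(v_j)-w_j+I_j+gs(e_r-v_j),\qquad \dot w_j=-w_j/\tau_w,\qquad \dot s=-s/\tau_s .
\end{equation}
When $v_j$ reaches $v_{peak}$ it is reset to $v_{reset}$, $w_j$ increases by $w_{jump}$, and $s$ increases by $s_{jump}/\mathcal N$. As in the numerical work of \cite{NC13}, there is no subthreshold adaptation. We assume throughout that $g>0$ and that
\begin{equation}\label{A}
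F\text{ is smooth and convex},\quad F'(v_0)=0<F''(v_0)\quad\text{for some }v_0\text{ with } v_{reset}<v_0<\min(v_{peak},e_r).
\end{equation}
The Izhikevich, adaptive exponential and quartic models are covered whenever their minimum lies in this range. In particular, \eqref{A} holds for $F(v)=v(v-\alpha)$ with the values in \cite[Table 1]{NC13} and any $e_r>\alpha/2$.

\subsection{The Mean-Field System}

We measure time in units of $\tau_w$ and use the positive parameters
\[
\kappa=\tau_w w_{jump},\qquad \sigma=\tau_s s_{jump},\qquad \mu=\tau_s/\tau_w .
\]
Suppose that a proportion $p_i>0$ of the neurons, called class $i$, receives the current $I_i$. Then MFIII is
\begin{equation}\label{MF}
w_i'=-w_i+\kappa R(I_i-w_i,s)\quad(0\le i\le n),\qquad
\mu s'=-s+\sigma\sum_{i=0}^n p_iR(I_i-w_i,s).
\end{equation}
With $h(s)=\min_v\,[F(v)+gs(e_r-v)]$, the firing rate is
\[
R(J,s)=\left[\int_{v_{reset}}^{v_{peak}}\frac{dv}{F(v)+J+gs(e_r-v)}\right]^{-1}\quad\text{if }J+h(s)>0,
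\]
and $R=0$ otherwise. Rheobase is $I_{rh}=-h(0)$. We allow $\sum p_i<1$. The remaining neurons then form a silent class, whose current is too low for firing at the values of $s$ that occur. Their adaptation variable decays to zero and does not enter \eqref{MF}.

We only use small values of $s$. For these the minimum defining $h$ is attained in $(v_{reset},v_{peak})$, $h$ is smooth and $h'>0$. Moreover (Appendix A),
\begin{equation}\label{sqrt}
R(J,s)=\hat R\Big(\sqrt{(J+h(s))_+},\,s\Big),\qquad \hat R(r,s)\text{ smooth},\quad \hat R(0,s)=0<\hat R_r(0,s).
\end{equation}

We will also need a comparison estimate. Let $w,\tilde w$ solve the first equation of \eqref{MF} with the same current, and with inputs satisfying $|s-\tilde s|\le\Delta$. Put $C_0=g\max|e_r-v|$, the maximum being over $[v_{reset},v_{peak}]$. Whenever $w-\tilde w\ge C_0\Delta$ we have $R(I-w,s)\le R(I-\tilde w,\tilde s)$, and so $(w-\tilde w)'\le-(w-\tilde w)$. Hence
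\begin{equation}\label{comp}
|w(t)-\tilde w(t)|\le\max\big(C_0\Delta,\ e^{-t}|w(0)-\tilde w(0)|\big).
\end{equation}

\subsection{Normally Attracting Manifolds}

Let $G$ be a $C^1$ diffeomorphism of an open set onto its image. Let $\Sigma=G(\Sigma)$ be a closed $C^1$ submanifold, that is, a compact one without boundary. We call $\Sigma$ \emph{normally attracting} if, for some $0<\lambda<\lambda'$, the derivative of $G^{-j}$ on $T\Sigma$ is $O(e^{\lambda j})$ and the map induced by $DG^j$ on the normal bundle is $O(e^{-\lambda'j})$. The definition for flows is the same. We use the persistence theorem \cite{Fen71}, \cite[Theorem 4.1]{HPS}: there is a neighborhood $U$ of $\Sigma$ such that, for every $\tilde G$ close to $G$ in $C^1$, the largest invariant set of $\tilde G$ in $U$ is a normally attracting manifold. It attracts all nearby orbits, and it is the image of an embedding of $\Sigma$ that tends to the inclusion in $C^1$ as $\tilde G\to G$.

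A map or vector field \emph{carries} a diffeomorphism $\Psi$ if it has a normally attracting manifold on which some positive iterate, or positive time map, is $C^1$ conjugate to $\Psi$. A family of systems \emph{realizes} $\Psi$ if its members carry maps arbitrarily $C^1$ close to $\Psi$. These notions are unaffected by changes of coordinates and constant positive rescalings of time. Convergence of maps and vector fields will always mean $C^1$ convergence on compact sets.

\begin{lemma}\label{transfer}
Suppose a $C^1$ vector field $X$ carries a map in a $C^1$ open set $\mathcal V$. Then so does each of the following, for all small $\eps>0$:
\begin{enumerate}
\item[(a)] a vector field $X+o(1)$;
\item[(b)] a map $G_\eps=\mathrm{id}+\eps X+o(\eps)$;
\item[(c)] a vector field with a locally invariant manifold whose normal directions contract at a rate bounded away from zero, and on which the time-$2\pi$ map has the form in (b).
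\end{enumerate}
\end{lemma}

\begin{proof}
Let $X^t$ be the time map in question. In (b), the iterate of $G_\eps$ of order $\lfloor t/\eps\rfloor$ tends to $X^t$, by convergence of Euler's method for $X$ and its variational equation. The persistence theorem gives a manifold $\Sigma_\eps$ for this iterate. The sets $G_\eps^{\pm1}(\Sigma_\eps)$ are also invariant under the iterate, and they lie in $U$. Thus $G_\eps(\Sigma_\eps)=\Sigma_\eps$.

In (a), and within the manifold of (c), we obtain $\Sigma_\eps$ in the same way. The same argument shows that it is invariant under the flow for small times, hence for all times. In (c) the rates within the manifold are $O(\eps)$, and the remaining directions contract faster. So $\Sigma_\eps$ is normally attracting in the whole space.
\end{proof}

\subsection{Three Reductions of MFIII}

\subsubsection{The Averaged System}

Class $0$ will generate the rhythm. We place it at a fold of the equation for $s$, that is, at a point $(\bar J,\bar s)$ where
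\begin{equation}\label{fold}
\sigma p_0R=\bar s,\qquad \sigma p_0R_s=1,\qquad R_{ss}<0<R_J .
\end{equation}
Such points exist near rheobase. With $r=\sqrt{J+h(s)}$, the equation $R=sR_s$ reads $2r\hat R=s(h'\hat R_r+2r\hat R_s)$. By the implicit function theorem it has a solution $\bar s=2r^2/h'(0)+O(r^3)$. There $R_{ss}=-h'^2\hat R_r/(4r^3)+O(r^{-2})<0$, and $p_0=\bar s/(\sigma R)=O(r)$. We fix one small value $r=\bar r>0$, so that $p_0<1$.

Evaluating $R$, $h$ and their derivatives at the fold, define the positive constants
\[
C_1=\frac{|R_{ss}|}{R_J},\quad C_2=\frac{C_1}{\kappa R_s},\quad C_3=\sigma p_0|R_{ss}|,\quad C_4=\hat R_r(0,\bar s)\sqrt{h'},\quad C_5=\frac{\kappa C_2C_4}{h'} .
\]
Given $\gamma\in\RR$, numbers $m_i,c_i>0$ for $1\le i\le n$, and a small $\eps>0$, we take
\begin{equation}\label{param}
\mu=\eps^4C_2C_3,\quad I_0=\bar J+\kappa R-\eps^3\kappa R_sC_5\gamma,\quad
I_i=-h(\bar s)+\eps\kappa C_4c_i,\quad p_i=\eps^4\frac{C_3C_5}{\sigma C_4}\,m_i .
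\end{equation}
The silent class receives the current $-h(\bar s)-\bar r$. All these currents lie within $O(\bar r)$ of $I_{rh}$ once $\eps$ is small. Introduce the variables $x,y,\theta_i$ by
\[
s=\bar s+\eps^2x,\qquad I_0-w_0=\bar J-\eps^4C_1y,\qquad I_i-w_i=-h(\bar s)-\eps^2h'\theta_i,
\]
and measure time in units of $\eps^2C_2$. Taylor expansion, using \eqref{sqrt} and \eqref{fold}, turns \eqref{MF} into
\begin{equation}\label{scaled}
\begin{aligned}
x'&=-y-\tfrac12x^2+\eps C_5\textstyle\sum_i m_ir_i+O(\eps^2),\\
y'&=x+\eps C_5\gamma+O(\eps^2),\\
\theta_i'&=\eps C_5(r_i-c_i)+O(\eps^2).
\end{aligned}
\end{equation}
Here $r_i=\sqrt{(x_\eps-\theta_i)_+}$, where $x_\eps=[h(\bar s+\eps^2x)-h(\bar s)]/(\eps^2h')=x+O(\eps^2)$. Each remainder is $\eps^2$ times a smooth function of $(x,y,\theta,r_1,\dots,r_n,\eps)$. Thus $\theta_i$ is the slowly moving level of synaptic input above which class $i$ fires.

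At $\eps=0$ the first two equations form the integrable system familiar from singular Hopf bifurcations \cite{BE,KS}. Putting $e^q=1-y-x^2/2$ gives
\begin{equation}\label{toda}
x'=e^q-1,\qquad q'=-x,\qquad\text{with first integral}\quad E=\tfrac12x^2+e^q-q-1 .
\end{equation}
Each level $E>0$ is a cycle, on which $x$ ranges over $[-A,A]$ with $A=\sqrt{2E}$. Since $E=-y-q$, along \eqref{scaled} we have
\[
E'=\eps C_5\Big[\gamma(e^{-q}-1)+xe^{-q}\sum_i m_ir_i\Big]+O(\eps^2).
\]
Let $T(E)$ be the period of the cycle, and define the following integrals over it:
\[
N(E)=\oint(e^{-q}-1)\,dt,\quad
P(E,\theta)=\frac1N\oint xe^{-q}\sqrt{(x-\theta)_+}\,dt,\quad
Q(E,\theta)=\frac1T\oint\sqrt{(x-\theta)_+}\,dt .
\]
We show in Appendix B that $N>0$. The \emph{averaged system} is the vector field $X$ given by
\begin{equation}\label{avg}
E'=N(E)\Big(\gamma+\sum_i m_iP(E,\theta_i)\Big),\qquad \theta_i'=T(E)\big(Q(E,\theta_i)-c_i\big),
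\end{equation}
on the domain where $E>0$ and the $\theta_i$ are negative, distinct and different from $-A$.

On this domain a cycle meets the switching manifolds $x=\theta_i$ transversally and one at a time, or not at all. By Appendix A, the return map $\Pi_\eps$ of \eqref{scaled} to the section $\{x=0,\ y<0\}$ is therefore smooth in $(E,\theta,\eps)$. Integrating $E'$ and $\theta_i'$ over one cycle identifies its first order term:
\begin{equation}\label{return}
\Pi_\eps=\mathrm{id}+\eps C_5X+O(\eps^2).
\end{equation}

\subsubsection{The Envelope System}

For large $E$ the waveform $x(t)$ is a sawtooth, and \eqref{avg} can be computed explicitly. Write $\theta=-\beta A$. A class with $0<\beta<1$ bursts, while a class with $\beta>1$ fires throughout the cycle. In Appendix B we prove that as $E\to\infty$, uniformly for $\beta$ in compact subsets of $(0,1)\cup(1,\infty)$,
\begin{equation}\label{asym}
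\begin{gathered}
N_E/N\to1,\qquad T/(2A)\to1,\qquad T_E=O(1/A),\\
A^3P_E\to0,\qquad 4(\beta A)^{3/2}P_\theta\to1,\qquad 2A^{1/2}Q_\theta\to-a(\beta),\qquad 2A^{3/2}Q_E\to b(\beta),
\end{gathered}
\end{equation}
where
\[
a(\beta)=\int_{\max(-1,-\beta)}^1\frac{d\xi}{2\sqrt{\xi+\beta}},\qquad
b(\beta)=\int_{\max(-1,-\beta)}^1\frac{\xi\,d\xi}{2\sqrt{\xi+\beta}} .
\]
The construction depends on the signs of $b$:
\begin{equation}\label{signs}
\begin{array}{lll}
0<\beta<\tfrac12:& a(\beta)=\sqrt{1+\beta},& b(\beta)=\tfrac13(1-2\beta)\sqrt{1+\beta}>0,\\[3pt]
\beta>1:& a(\beta)=\sqrt{\beta+1}-\sqrt{\beta-1},& b(\beta)<0 .
\end{array}
\end{equation}
The last inequality holds because $(\xi+\beta)^{-1/2}$ is decreasing. In the first row $a$ ranges over $(1,\sqrt{3/2})$, and in the second over $(0,\sqrt2)$. So every value $a\in(1,6/5)$ occurs with both signs of $b$.

Now let $a_1,\dots,a_n\in(1,6/5)$ be distinct, and let $b_1,\dots,b_n$ be any nonzero real numbers. Choose $\beta_i$ with $a(\beta_i)=a_i$ and $k_i=b_i/b(\beta_i)>0$. The $\beta_i$ are then distinct. For large $E_0=A_0^2/2$, put $\theta_i^0=-\beta_iA_0$ and
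\[
m_i=\frac{4k_i\beta_i^{3/2}A_0^3}{N(E_0)}>0,\qquad c_i=Q(E_0,\theta_i^0)>0,\qquad \gamma=-\sum_i m_iP(E_0,\theta_i^0).
\]
In the coordinates $\eta=E-E_0$ and $u_i=k_iA_0(\theta_i-\theta_i^0)$, the vector field $A_0^{-1/2}X$ is
\begin{align*}
\eta'&=\frac{N(E)}{N(E_0)}\sum_i\Big\{4k_i\beta_i^{3/2}A_0^{5/2}\big[P(E,\theta_i)-P(E_0,\theta_i^0)\big]\Big\},\\
u_i'&=\frac{T(E)}{2A_0}\Big\{2k_iA_0^{3/2}\big[Q(E,\theta_i)-Q(E_0,\theta_i^0)\big]\Big\}.
\end{align*}
Any compact set of $(\eta,u)$ lies in the domain of \eqref{avg} when $E_0$ is large. By \eqref{asym}, the two prefactors tend to $e^\eta$ and $1$ in $C^1$. The expressions in braces vanish at the origin, and their gradients in $(\eta,u_i)$ tend to $(0,1)$ and $(b_i,-a_i)$. The limit is the \emph{envelope system}
\begin{equation}\label{env}
\eta'=e^\eta\sum_{i=1}^nu_i,\qquad u_i'=-a_iu_i+b_i\eta .
\end{equation}
By Lemma~\ref{transfer}(a), we have proved the following.

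\begin{lemma}\label{lemenv}
Any map realized by the envelope systems, with distinct $a_i\in(1,6/5)$ and nonzero $b_i$, is realized by the averaged systems with $m_i,c_i>0$.
\end{lemma}

\subsubsection{The Three-Wave System}

Fix integers $D,L\ge2$ and let $K=\{\bk\in\ZZ^D:1\le|\bk|\le L\}$, where $|\bk|=\sum_j|\bk_j|$. A \emph{three-wave system} is
\begin{equation}\label{wave}
z_\bk'=\alpha_\bk z_\bk+\nu_\bk(z*z)_\bk,\qquad (z*z)_\bk=\sum_{\bl,\bm\in K,\ \bl+\bm=\bk}z_\bl z_\bm\qquad(\bk\in K).
\end{equation}
The variables $z_\bk$ and the coefficients $\alpha_\bk,\nu_\bk$ are complex, and are conjugated when $\bk$ changes sign. The coefficients are otherwise arbitrary. We obtain these systems from \eqref{env} by choosing its eigenvalues.

Take $n=3|K|$ and fix distinct $a_i\in(1,6/5)$. For $Z=(\eta,u)$, equation \eqref{env} reads
\[
Z'=\mathcal LZ+e_0(e^\eta-1)\sum_iu_i,
\]
where $\mathcal L$ is its linear part and $e_0$ is the unit vector in the $\eta$ direction. The characteristic polynomial $\chi$ of $\mathcal L$ satisfies
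\begin{equation}\label{res}
\frac{\chi(\lambda)}{\prod_i(\lambda+a_i)}=\lambda-\sum_i\frac{b_i}{\lambda+a_i}=\frac1{e_0^T(\lambda-\mathcal L)^{-1}e_0}.
\end{equation}
By partial fractions, every real monic polynomial of degree $n+1$ whose roots sum to $-\sum a_i$ occurs as $\chi$. The coefficient $b_i$ is nonzero exactly when $\chi(-a_i)\neq0$.

Let $\omega_\bk=\sum_j(3L+1)^{j-1}\bk_j$. For indices in $K$ these integers are nonzero and distinct, and $\omega_\bl+\omega_\bm=\omega_\bk$ only if $\bl+\bm=\bk$. Choose $\xi_\bk=\bar\xi_{-\bk}$ with positive real parts. For small $\delta,\epsilon>0$, prescribe
\[
\chi(\lambda)=(\lambda+\Lambda)\prod_{\bk\in K}(\lambda-\ii\omega_\bk-\epsilon\alpha_\bk)(\lambda-\ii\omega_\bk+\delta\xi_\bk)^2,
\]
with $\Lambda$ determined by the sum of the roots. Then $\Lambda$ is close to $\sum a_i$, so $\Lambda>6/5$, and $-\Lambda$ is the only real root. It follows that the $b_i$ are nonzero, and that they alternate in sign when the $a_i$ are listed in order.

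Fix $\delta$ and let $\epsilon\to0$. The eigenvalues $\lambda_\bk=\ii\omega_\bk+\epsilon\alpha_\bk$ are simple. The others have real parts bounded above by a negative constant. Let $\mathcal P_\bk$ be the spectral projection of $\lambda_\bk$. By \eqref{res},
\[
\varrho_\bk:=e_0^T\mathcal P_\bk e_0=\frac{\prod_i(\lambda_\bk+a_i)}{\chi'(\lambda_\bk)}\ne0 .
\]
So we may use $z_\bk=e_0^T\mathcal P_\bk Z/(\epsilon\delta^2)$ as coordinates on the center manifold. By the center manifold theorem with parameter $\epsilon$ \cite{Carr}, this manifold is a $C^3$ graph over the critical coordinates and $\epsilon$, with zero derivative at the origin. Its normal directions contract at a rate bounded away from zero. On it, for bounded $z$,
\[
\eta=\epsilon\delta^2\sum_\bl z_\bl+O(\epsilon^2),\qquad
\sum_iu_i=e_0^T\mathcal LZ=\epsilon\delta^2\sum_\bm\ii\omega_\bm z_\bm+O(\epsilon^2),
\]
with remainders estimated in $C^1$. Hence
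\[
z_\bk'=\ii\omega_\bk z_\bk+\epsilon\Big(\alpha_\bk z_\bk+\delta^2\varrho_\bk\sum_{\bl,\bm}\ii\omega_\bm z_\bl z_\bm\Big)+O(\epsilon^2).
\]
The unperturbed flow has period $2\pi$, and only the terms with $\bl+\bm=\bk$ survive integration over a period. Symmetrizing in $\bl$ and $\bm$, we see that the time-$2\pi$ map is $\mathrm{id}+2\pi\epsilon X_3+O(\epsilon^2)$. Here $X_3$ is the field \eqref{wave} with
\[
\nu_\bk=\tfrac12\ii\omega_\bk\delta^2\varrho_\bk\big|_{\epsilon=0}
=\frac1{\xi_\bk^2}\cdot\frac{\ii\omega_\bk\prod_i(\ii\omega_\bk+a_i)}{2(\ii\omega_\bk+\sum_i a_i)\prod_{\bl\ne\bk}(\ii\omega_\bk-\ii\omega_\bl)^3}+O(\delta).
\]
The second factor is nonzero and independent of the $\xi$'s. As $\xi_\bk$ ranges over the right half-plane, $\xi_\bk^{-2}$ ranges over a dense subset of $\mathbb C$. Thus, for arbitrary $\alpha_\bk$, we obtain a dense set of the admissible coefficients $(\nu_\bk)$. Parts (a) and (c) of Lemma~\ref{transfer} now give the last reduction.

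\begin{lemma}\label{lemwave}
Any map realized by the three-wave systems is realized by envelope systems with distinct $a_i\in(1,6/5)$ and nonzero $b_i$ of both signs.
\end{lemma}

\section{Results}

\subsection{Tonic Firing Has at Most Two Unstable Directions}

We begin with the reason that the construction has to take place near an oscillation.

\begin{proposition}\label{tonic}
Consider an equilibrium of \eqref{MF} off the switching manifolds, at which the synapses are excitatory in the sense that $R_s\ge0$ for every firing class. Then at most two eigenvalues, counted with multiplicity, have real part greater than $-1$.
\end{proposition}

\begin{proof}
A silent class contributes the eigenvalue $-1$. If $n'$ classes fire, the other $n'+1$ eigenvalues are given by
\[
\lambda-\lambda_0+\sum_i\frac{f_i}{\lambda+d_i}=0,\qquad d_i=1+\kappa R_J>1,\quad f_i=\kappa\sigma p_iR_JR_s/\mu\ge0,
\]
after clearing denominators. Here $\lambda_0$ is real and the derivatives are those of class $i$. Having three roots with real part greater than $-1$ is an open condition. We may therefore assume that the $d_i$ are distinct and the $f_i$ positive. There is then a real root between any two consecutive poles, which accounts for $n'-1$ roots below $-1$.
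\end{proof}

\subsection{Realizing an Arbitrary Flow}

\begin{theorem}\label{main}
Assume \eqref{A}. Fix $g,\kappa,\sigma>0$ and an open interval $\mathcal I$ containing $I_{rh}$. Let $\Phi$ be the time-one map of a smooth flow on a closed submanifold $M\subset\RR^D$, $D\ge2$. Then there are a diffeomorphism $\tilde\Phi$, as $C^1$ close to $\Phi$ as we wish, and a $C^1$ function $B:M\to\RR^D$, such that the torus extension
\[
\Psi(\rho,\varphi)=\big(\tilde\Phi(\rho),\ \varphi+B(\rho)\big),\qquad(\rho,\varphi)\in M\times\TT^D,
\]
has the following property.

For every $C^1$ open neighborhood $\mathcal V$ of $\Psi$ there are $n$ and $\mu_0>0$ such that, for each $0<\mu<\mu_0$, one can choose currents $I_0,\dots,I_n\in\mathcal I$ and proportions $p_i>0$, with $\sum p_i<1$, for which a smooth return map of \eqref{MF} carries a member of $\mathcal V$. The silent class also has its current in $\mathcal I$. On the attracting manifold, at least one class alternates between firing and quiescence in every cycle. These conclusions persist under small changes of the $I_i$, the $p_i$ and $\mu$.
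\end{theorem}

\begin{proof}
We first realize such a $\Psi$ by three-wave systems. The intensities $\rho_j=|z_{\be_j}|^2$ of the $D$ fundamental modes will follow the prescribed flow, and the other modes will be slaved to them.

\emph{Step 1: a polynomial field.} Translate $M$ into $(0,\infty)^D$. Extend its vector field to a tubular neighborhood, adding a linear contraction in the normal fibers that is strong enough to make $M$ normally attracting. Apply the $C^1$ Weierstrass theorem to this field divided by $\rho_1\cdots\rho_D$. We obtain an arbitrarily good approximation near $M$ of the form
\[
Y(\rho)=\sum_{|\bm|\le L}Y_\bm\,\rho^\bm,\qquad Y_\bm\in\RR^D,
\]
in which every exponent $\bm$ has all its entries positive.

Define positive integers by $c_{\pm\be_j}=1$ and $c_\bk=\sum c_\bl c_\bm$, where the sum is over $\bl,\bm\in K$ with $\bl+\bm=\bk$ and $|\bl|+|\bm|=|\bk|$. Write $[\bk]=(|\bk_1|,\dots,|\bk_D|)$. If no entry of $\bk$ vanishes, put
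\[
\gamma_\bk=\frac1{2^Dc_\bk^2}\sum_{j=1}^D\frac{(Y_{[\bk]})_j}{\bk_j},
\]
and put $\gamma_\bk=0$ otherwise. Then $\gamma_{-\bk}=-\gamma_\bk$. The average of $\bk_i/\bk_j$ over all choices of signs is $1$ for $i=j$ and $0$ for $i\ne j$. Therefore
\begin{equation}\label{match}
\sum_{\bk\in K}\bk\,\gamma_\bk c_\bk^2\,\rho^{[\bk]}=Y(\rho).
\end{equation}

\emph{Step 2: slaving the higher modes.} For small $\delta>0$ and large $\Omega$, consider the three-wave system
\begin{equation}\label{design}
z_{\pm\be_j}'=\pm\ii(z*z)_{\pm\be_j},\qquad
z_\bk'=\Omega\Big[\delta(z*z)_\bk-\big(1+\ii\delta^{2L+3-2|\bk|}\gamma_\bk\big)z_\bk\Big]\quad(|\bk|\ge2).
\end{equation}
In the variables $\zeta_\bk=\delta^{1-|\bk|}z_\bk$, the fast equations are
\[
\Omega^{-1}\zeta_\bk'=\sum_{\bl+\bm=\bk}\delta^{|\bl|+|\bm|-|\bk|}\zeta_\bl\zeta_\bm-\big(1+\ii\delta^{2L+3-2|\bk|}\gamma_\bk\big)\zeta_\bk .
\]
The right side is polynomial in $\delta$. At $\delta=0$ it is triangular with respect to $|\bk|$, and its Jacobian in the fast variables has only the eigenvalue $-1$. Writing $z_{\be_j}=\sqrt{\rho_j}\,e^{\ii\varphi_j}$, its zero at $\delta=0$ is $\zeta_\bk=c_\bk\rho^{[\bk]/2}e^{\ii\bk\cdot\varphi}$.

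For small $\delta$ and for $\rho$ in a compact neighborhood of $M$, the implicit function theorem gives a smooth manifold of linearly stable zeros of the fast equations. By local uniqueness, this manifold is invariant under the symmetry $z_\bk\mapsto e^{\ii\bk\cdot\varphi}z_\bk$. So on it $|\zeta_\bk|^2$ is independent of $\varphi$, and
\begin{equation}\label{slaved}
|\zeta_\bk|^2=c_\bk^2\rho^{[\bk]}+O(\delta),\qquad
\operatorname{Im}\big((z*z)_\bk\bar z_\bk\big)=\delta^{2L}\gamma_\bk|\zeta_\bk|^2\qquad(|\bk|\ge2).
\end{equation}
The first relation holds in $C^1$. The second is exact, and follows by setting the bracket in \eqref{design} to zero.

\emph{Step 3: the slow flow.} We use the identity behind the Manley--Rowe relations \cite{MR}. By symmetry in the three indices,
\[
\sum_{\bk\in K}\bk_j(z*z)_\bk\bar z_\bk=-\frac13\sum_{\bk+\bl+\bm=0}(\bk_j+\bl_j+\bm_j)\,z_\bk z_\bl z_\bm=0 .
\]
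The terms $\bk=\pm\be_j$ contribute $2\operatorname{Im}\big((z*z)_{\be_j}\bar z_{\be_j}\big)=-\rho_j'$ to the imaginary part. With \eqref{slaved} and \eqref{match}, the slow flow is therefore
\begin{equation}\label{slow}
\rho'=\delta^{2L}\sum_{|\bk|\ge2}\bk\,\gamma_\bk|\zeta_\bk|^2=\delta^{2L}\big(Y(\rho)+O(\delta)\big),\qquad \varphi'=B_\delta(\rho),
\end{equation}
for some smooth $B_\delta$. Neither right side depends on $\varphi$.

Fix $\delta$ small. The equation for $\rho$ has a normally attracting manifold $\tilde M$ near $M$. After identifying $\tilde M$ with $M$, its map at time $\delta^{-2L}$ is a diffeomorphism $\tilde\Phi$ close to $\Phi$. The corresponding map of \eqref{slow} on $\tilde M\times\TT^D$ has the form $\Psi$. This manifold is also normally attracting, since $\varphi$ is obtained by a quadrature, which multiplies the bound on the tangential derivatives by at most a factor $O(1+t)$.

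Now let $\Omega\to\infty$ and use the fast time $\Omega t$. By Fenichel's theorem \cite{Fen79}, a compact manifold of linearly stable zeros of the fast equations persists as a locally invariant manifold. Its normal directions contract at a rate bounded away from zero, and the vector field on it is $\Omega^{-1}$ times the slow field, up to $O(\Omega^{-2})$ in $C^1$. By Lemma~\ref{transfer}(c), the three-wave systems realize $\Psi$.

\emph{Step 4: return to MFIII.} By Lemmas~\ref{lemwave} and~\ref{lemenv}, some averaged system with $m_i,c_i>0$ carries a member of $\mathcal V$. By \eqref{return} and Lemma~\ref{transfer}(b), so does $\Pi_\eps$ for every small $\eps$, that is, for every small $\mu$. If $\bar r$ was chosen small enough, all the currents lie in $\mathcal I$. Also $\sum p_i=p_0+O(\mu)<1$. Some $b_i$ is positive, so the corresponding class has $\beta_i<1/2$ and bursts. Finally, the return map depends smoothly on the parameters (Appendix A), and the persistence theorem gives the last assertion.
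\end{proof}

\subsection{Robust Chaos}

We write $\Sigma$ for the attracting manifold of the return map in Theorem~\ref{main}, and $\hat\Sigma$ for the union of the solutions of \eqref{MF} through it. The set $\hat\Sigma$ is compact and invariant, and it attracts an open set of initial conditions.

\begin{corollary}\label{chaos}
Fix the neuron model, $g,\kappa,\sigma$ and $\mathcal I$ as in Theorem~\ref{main}, and let $d\ge1$. For every sufficiently small $\mu$ there is a nonempty open set of currents in $\mathcal I$ and proportions for which $\dim\Sigma>d$ and every ergodic invariant measure on $\Sigma$ has at least $d$ positive Lyapunov exponents. In particular, $\hat\Sigma$ contains no stable periodic orbit.
\end{corollary}

\begin{proof}
Apply the theorem to the suspension of a hyperbolic automorphism of $\TT^{2d}$ with $d$ expanding directions. Any $\tilde\Phi$ near its time-one map has an invariant splitting $E^u\oplus E^{cs}$ with $\dim E^u=d$. The bundle $E^u$ is expanded at a rate at least $\lambda_u$ and $E^{cs}$ at a rate at most $\lambda_c$, where $0<\lambda_c<\lambda_u$.

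For $\Psi$, the bundle $E^{cs}\oplus\RR^D$ is invariant and grows by $O(je^{\lambda_cj})$ in $j$ steps. The quotient by this bundle is expanded at a rate at least $\lambda_u$. So an iterate of $\Psi$ has a strictly invariant, uniformly expanded cone field of dimension $d$. This property is $C^1$ open, and we take $\mathcal V$ to be the set of maps that have it.
\end{proof}

\subsection{A Lower Bound for Moment Closures}

By a \emph{closure with $d$ variables} we mean a continuous map $\mathcal C$ from the states of \eqref{MF} to $\RR^d$, together with any rule that predicts $s(t)$, $t\ge0$, from the initial value of $\mathcal C$. The components of $\mathcal C$ may be $s$, moments of the adaptation variable, or nonlinear functions of the state. Both $\mathcal C$ and the rule may depend on the distribution of currents. No regularity is required of the rule, so switching systems are included.

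\begin{corollary}\label{closure}
For each system of Corollary~\ref{chaos} there are $t_d,\Delta_d>0$ with the following property. Every closure with $d$ variables mispredicts $s$ by at least $\Delta_d$, at some time in $[0,t_d]$, for some initial state in the attracting set $\hat\Sigma$.
\end{corollary}

\begin{proof}
Embed a $d$-sphere in $\Sigma$. Its antipodal points are at distance at least some $\delta_0>0$ in the maximum norm. Choose $t_d$ with $e^{-t_d}\operatorname{diam}\hat\Sigma<\delta_0$. Move the sphere backward along the flow on $\hat\Sigma$ for time $t_d$, and then apply $\mathcal C$. By the Borsuk--Ulam theorem, two antipodal points have the same image.

The two corresponding solutions receive the same prediction, and are at least $\delta_0$ apart at time $t_d$. Let $\Delta$ be the largest difference of their synaptic variables on $[0,t_d]$. By \eqref{comp}, $\delta_0\le\max(1,C_0)\Delta$. The prediction is therefore wrong for one of them by at least $\Delta_d=\delta_0/(2\max(1,C_0))$.
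\end{proof}

\subsection{The Spiking Network}

MFIII is itself an approximation, so we should check that these solutions are not artifacts of its derivation. Keep $\kappa,\sigma,\mu$ fixed, and continue to measure time in units of $\tau_w$.

\begin{proposition}\label{spiking}
Take a system from Theorem~\ref{main}, and let $t_1,\Delta>0$. There is $\delta>0$ such that the following holds for every solution in $\hat\Sigma$. Consider a network \eqref{net} of any size, with $\tau_w>1/\delta$ and initial voltages in $[v_{reset},v_{peak})$. Suppose that its neurons are divided into classes, including the silent one. Suppose also that the proportions, the individual currents, and the initial values of $s$ and of each $w_j$ are within $\delta$ of the corresponding mean-field values. Then $s$ and all the $w_j$ stay within $\Delta$ of the mean-field solution on $[0,t_1]$.
\end{proposition}

The proof is in Appendix C. The currents within a class need not be equal, so they may be drawn from a smooth density with narrow peaks. Taking $t_1=t_d$ and $\Delta=\Delta_d/2$ shows that Corollary~\ref{closure} holds for these networks as well, with half the error.

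\section{Discussion}

We have shown that heterogeneity in a single parameter, together with fast synapses, allows MFIII to have chaotic attracting sets with any number of unstable directions. This establishes the possibility of chaos in MFIII raised in \cite{NC13}. It also shows how far MFI and MFII can be improved. Adding moments may make them more accurate for a given distribution, but no fixed number of moments recovers MFIII for all distributions and time constants. A bound on the variance of the currents does not change this. The examples lie near rheobase, which is where Nicola and Campbell found the planar systems to be least reliable.

Proposition~\ref{tonic} helps to explain why planar systems nevertheless describe the onset of oscillations well. However many classes there are, an excitatory tonic state loses stability on a center manifold of dimension at most two. The sign restriction responsible for this disappears after averaging over a large cycle, by \eqref{signs}. A larger oscillation makes a class with $0<\beta<1/2$ fire more, and so adapt more. This moves its threshold toward the fold, where its firing rate then responds more steeply to input, and the oscillation grows further.

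Our results do not conflict with reductions that assume a Lorentzian distribution \cite{CC,PCM}, or with those whose dimension grows with the complexity of the distribution \cite{GTSK}. Nor do they show that such dynamics occur in hippocampal area CA3. The distributions are finely tuned, the classes that produce the modulation make up a proportion $O(\mu)$ of the network, and $s$ oscillates with amplitude $O(\mu^{1/2})$. We have no useful estimate of $\mu_0$ or $\Delta_d$, so a low-dimensional closure may still be adequate at a fixed tolerance. It remains open whether the number of positive Lyapunov exponents is bounded at a fixed value of $\tau_s/\tau_w$, such as the value $0.02$ used in \cite{NC13}, and whether chaos can be proved for a Gaussian distribution.

\appendix
\section*{Appendix A: Smoothness at the Switching Manifolds}

We first prove \eqref{sqrt}. Let $r^2=J+h(s)$. By the Morse lemma, near its minimum the denominator in the definition of $R$ equals $r^2+u^2$, after a smooth increasing substitution $v=V(u,s)$, $|u|\le u_0$. By convexity the denominator is bounded away from zero elsewhere, so the rest of the integral is smooth in $(r,s)$.

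The odd part of $V_u$ integrates to zero. The even part is $j(u^2,s)$ for a smooth $j$ \cite{Whitney}, with $j(0,s)>0$. Since $j(u^2,s)-j(-r^2,s)$ is $r^2+u^2$ times a smooth function,
\[
\frac1R=\frac{j(-r^2,s)}{r}\Big(\pi-2\arctan\frac r{u_0}\Big)+(\text{a smooth function of }r,s).
\]
This gives \eqref{sqrt}.

Next consider a solution that crosses a single switching manifold $H=0$. Near the crossing, both \eqref{MF} and \eqref{scaled} have the form $Z'=\mathcal X(Z,\sqrt{H(Z)_+})$, where $\mathcal X$ and $H$ are smooth in all variables and parameters. Transversality means that $\nabla H\cdot\mathcal X\ne0$ there. On the side $H\le0$ the field is smooth. On the side $H\ge0$ we take $r=\sqrt H$ as the independent variable:
\[
\frac{dZ}{dr}=\frac{2r\,\mathcal X(Z,r)}{\nabla H\cdot\mathcal X(Z,r)},\qquad
\frac{dt}{dr}=\frac{2r}{\nabla H\cdot\mathcal X(Z,r)} .
\]
This system is smooth through $r=0$. Hence the solution is unique, and the transition maps to and from $H=0$ are local diffeomorphisms depending smoothly on the parameters. The return map is a finite composition of such maps and of transition maps of smooth flows.

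\section*{Appendix B: Computing the Averages over Large Cycles}

For $u>0$ let $q_-(u)<0<q_+(u)$ solve $e^q-q-1=u$, and put
\[
W(u)=e^{-q_-}-e^{-q_+}>0,\qquad \ell(u)=\frac1{e^{q_+}-1}+\frac1{1-e^{q_-}} .
\]
Near $u=0$, the roots are the values at $\pm\sqrt u$ of an analytic function with nonzero derivative. As $u\to\infty$ we have $e^{q_+}\sim u$ and $e^{-q_-}=e^{u+1}\exp(-e^{q_-})=e^{u+1}+O(1)$. Using $q_\pm'=1/(e^{q_\pm}-1)$, we find that $\ell\to1$ and $u\ell'\to0$ as $u\to\infty$, and that
\begin{equation}\label{bounds}
|W-e^{u+1}|+|W'-e^{u+1}|+\ell+u|\ell'|\le C(1+u^{-1/2})\qquad(u>0).
\end{equation}

\emph{The functions $T$ and $Q$.} On the two halves of a cycle of \eqref{toda} we have $q=q_\pm(E-x^2/2)$. Substituting $x=A\xi$ and writing $\ell_E(\xi)=\ell(E(1-\xi^2))$ gives
\[
T=A\int_{-1}^1\ell_E\,d\xi,\qquad
Q=\int_{-1}^1\pi_E(\xi)\sqrt{(A\xi-\theta)_+}\,d\xi,\qquad \pi_E=\frac{\ell_E}{\int_{-1}^1\ell_E\,d\xi}.
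\]
As $E\to\infty$, $\ell_E\to1$ and $E\,\partial_E\ell_E\to0$ locally uniformly on $(-1,1)$. Both are dominated by $C(1-\xi^2)^{-1/2}$. Consequently $\pi_E\to1/2$ and $E\,\partial_E\pi_E\to0$ in the same way. Since $dA/dE=1/A$, the statements about $T$ in \eqref{asym} follow.

Differentiating $Q$ and then setting $\theta=-\beta A$ gives, with integrals over $\max(-1,-\beta)<\xi<1$,
\[
A^{1/2}Q_\theta=-\int\frac{\pi_E\,d\xi}{2\sqrt{\xi+\beta}},\qquad
A^{3/2}Q_E=\int\frac{\xi\,\pi_E\,d\xi}{2\sqrt{\xi+\beta}}+\int2E\,\partial_E\pi_E\,\sqrt{\xi+\beta}\,d\xi .
\]
The integrable singularities at $\xi=-\beta$ and $\xi=\pm1$ stay apart. So these expressions tend to $-a(\beta)/2$ and $b(\beta)/2$, locally uniformly in $\beta$.

\emph{The functions $N$ and $P$.} Let $f(x)=\sqrt{(x-\theta)_+}$. Along a cycle, $(e^{-q}-1)\,dt=-e^{-q}dx$ and $xe^{-q}dt=d(e^{-q})$. After an integration by parts in the second integral,
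\[
N=\int_{-A}^AW(E-\tfrac12x^2)\,dx>0,\qquad NP=\int_{-A}^AW(E-\tfrac12x^2)f'(x)\,dx .
\]
Because $W(0)=0$, differentiation in $E$ replaces $W$ by $W'$. Shifting $x$ by $\theta$ shows that differentiation of $NP$ in $\theta$ replaces $W$ by $-xW'$.

In all these integrals we now replace $W$ and $W'$ by $e^{E+1-x^2/2}$, and extend the range to $\RR$. By \eqref{bounds}, and since $E-x^2/2\le0$ for $|x|\ge A$, the total error is $O(A^{3/2})$. Put $S=\sqrt{2\pi}\,e^{E+1}$ and
\[
\Gamma(\theta)=\frac1{\sqrt{2\pi}}\int_\theta^\infty\frac{e^{-x^2/2}}{2\sqrt{x-\theta}}\,dx .
\]
Up to errors $O(A^{3/2})$, the quantities $N$ and $N_E$ equal $S$, the quantities $NP$ and $(NP)_E$ equal $S\Gamma$, and $(NP)_\theta$ equals $S\Gamma'$. As $\Gamma$ and $\Gamma'$ are bounded,
\[
N_E/N\to1,\qquad P_E=O(A^{3/2}e^{-E}),\qquad P_\theta=\Gamma'(\theta)+O(A^{3/2}e^{-E}).
\]
Finally, $\Gamma'(\theta)=-(2\pi)^{-1/2}\int xe^{-x^2/2}f'(x)\,dx$. As $\theta\to-\infty$, the region $|x|>|\theta|/2$ makes an exponentially small contribution. Elsewhere
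\[
f'(x)=\tfrac12|\theta|^{-1/2}-\tfrac14x|\theta|^{-3/2}+O(x^2|\theta|^{-5/2}).
\]
Thus $4|\theta|^{3/2}\Gamma'(\theta)\to1$, which completes the proof of \eqref{asym}.

\section*{Appendix C: Convergence of the Spiking Network}

Suppose that Proposition~\ref{spiking} fails along a sequence $\delta\to0$. We may assume that $\Delta$ is small. By compactness of $\hat\Sigma$ and continuous dependence, we may also assume that the mean-field solution is fixed. Stop each network when $s$ first deviates from it by $\Delta$, or at $t_1$ if that comes first. Pass to a subsequence along which the stopping times converge.

Let $n_j(t)$ be the number of spikes of neuron $j$ up to time $t$, divided by $\tau_w$. Then, exactly,
\begin{equation}\label{count}
w_j(t)=w_j(0)-\int_0^tw_j+\kappa n_j(t),\qquad
\mu s(t)=\mu s(0)-\int_0^ts+\frac\sigma{\mathcal N}\sum_jn_j(t).
\end{equation}
The $w_j$ are bounded below and $s$ is bounded, so interspike intervals are bounded below in the original time of \eqref{net}. Hence $|n_j(t)-n_j(t')|\le C|t-t'|+1/\tau_w$, and the $w_j$ are bounded. The voltages are bounded below, because $F(v)+gs(e_r-v)\to\infty$ as $v\to-\infty$.

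By the Arzel\`a--Ascoli theorem, $s$ converges uniformly along a subsequence to a Lipschitz function. Pick any one neuron of class $i$ in each network. Along a further subsequence, its $w_j$ and $n_j$ converge to Lipschitz functions $w$ and $\bar n$.

Fix $t_0$ and $\epsilon>0$, and put $J=I_i-w(t_0)$. On a short interval about $t_0$, the right side of the voltage equation eventually lies between the two frozen fields $F(v)+J\pm\epsilon+gs(t_0)(e_r-v)$. By scalar comparison, the spike count on this interval lies between those given by the rates $R(J\pm\epsilon,s(t_0))$, up to a bounded number of spikes. For the lower bound, note that if the lower rate is positive then the lower field is positive at every voltage, so the first spike occurs within a bounded original time. Letting $\tau_w\to\infty$ and then $\epsilon\to0$ gives $\bar n'=R(I_i-w,s)$.

Thus $w$ solves the first equation of \eqref{MF}. By \eqref{comp} it is determined by $s$ and its initial value, and so does not depend on which neurons were picked. The convergence of $w_j$ and $n_j$ is therefore uniform over each class. By \eqref{count}, the limit $s$ solves the second equation of \eqref{MF}. Solutions through $\hat\Sigma$ are unique (Appendix A), so the limit is the given mean-field solution. All deviations thus tend to zero up to the stopping time, which must eventually equal $t_1$. This is a contradiction.

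\end{document}
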